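\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tri}{tri}

\begin{document}

\title{Sharp Size-Free Covering and Generalization Bounds\\ for Fast Spatio-Temporal Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast spatio-temporal residual network (FSTRN) of Li et al.\ comes with covering and generalization bounds stated in terms of spectral norms. In this paper, we determine what spectral norms can guarantee for this network. We prove that they give generalization uniformly in the width, the depth, the resolution and the number of frames. The optimal size-free rate for $N$ training clips is $\exp(-\Theta((\log N)^{1/4}(\log\log N)^{3/4}))$. In particular, the original rate, which is $N^{-1/2}$ up to logarithms, cannot hold under its printed hypotheses. With $W$ channels, we lower the covering exponent from $2$ to $2/3$ and remove the depth: the logarithm of the covering number is at most $W^2\eps^{-2/3}$ up to logarithms, and this is attained. Furthermore, the generalization error is $O(W\sqrt{\tau/(NV)})$, where $V$ is the number of voxels in a clip and $\tau$ measures their dependence. Every distribution has $\tau\le V$, and for weakly dependent voxels a single large clip suffices.
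\end{abstract}

\section{Introduction}

Networks for video super-resolution are wide and deep, and their inputs have a very high dimension. They are also trained on few videos. A useful generalization bound should therefore not grow with the size of the network or of the video. Li et al.\ \cite{li} proposed FSTRN and analyzed it with this aim. They bound the spectral norms of the weight matrices and of their differences from reference matrices. From these hypotheses they state a covering bound of order $\eps^{-2}$ and a generalization bound of order $\log N/\sqrt N$, both logarithmic in the width.

However, their proof uses the matrix covering lemma of Bartlett et al.\ \cite{bft}, which requires a mixed norm such as the $(2,1)$ norm. For a convolution, that norm can exceed the spectral norm by the number of channels times the number of voxels. The proof also covers the residual blocks one at a time, so its cost grows with the depth even when the Lipschitz constant stays bounded. Finally, it counts a whole clip as a single observation.

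To address these problems, we keep the spectral-norm hypotheses and use two properties of the architecture. The influence of an input voxel decays faster than exponentially with distance, however many blocks there are. Also, a run of consecutive blocks is described accurately by its sum and one randomly sampled correction.

Our contributions are as follows.
\begin{itemize}
\item We prove covering and generalization bounds that use only spectral norms and are independent of the width, the depth and the video size. We show that they are optimal up to a constant in the exponent, at every depth $D\ge3$.
\item For a given width, we prove a depth-free covering bound with exponent $2/3$. It is optimal in both the width and the radius, up to logarithms.
\item We prove a depth-free generalization bound, with no logarithm of the sample size, that decreases with the number of voxels when they are weakly dependent.
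\end{itemize}

\section{Related work}

\subsection{Norm-based bounds}

Bartlett et al.\ \cite{bft} combine spectral norms with $(2,1)$ distances, and He et al.\ \cite{he} extend their bound to residual networks. Long and Sedghi \cite{long} and Ledent et al.\ \cite{ledent} take weight sharing into account. The closest work is that of Graf et al.\ \cite{graf}, who treat convolutional residual networks through either $(2,1)$ norms of the kernels or the total number of parameters.

The width-free bounds of Golowich et al.\ \cite{grs}, Magen and Shamir \cite{magen} and Shamir \cite{shamir} require Frobenius norms. For fully connected ReLU networks of unrestricted input dimension, spectral norms alone give no width-free guarantee \cite{ney,vardi}. These lower bounds exploit the action of a nonlinearity on vectors with many small coordinates, and the last step of our Lemma~\ref{lem:lookup} borrows that idea. Our upper bounds show that convolutional residual networks behave differently, although their input dimension is also unrestricted.

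\subsection{Depth-free bounds and dependent data}

Marion \cite{marion} obtains a depth-free rate $N^{-1/4}$ for residual networks whose weights vary slowly with depth. E et al.\ \cite{emw} and Huang et al.\ \cite{huang} obtain $N^{-1/2}$ for fully connected residual networks under path norms and $\ell_\infty$ norms. These can exceed the spectral norm by a power of the width in each layer. Hanson and Raginsky \cite{hanson} treat smooth neural ODEs. Learning from weakly dependent fields is studied by Dagan et al.\ \cite{dagan} and Young \cite{young}. Our setting has the extra difficulty that the loss at one voxel may depend on the whole clip.

Our locality estimate adapts the argument of Lieb and Robinson \cite{lieb}. Our sampled correction adapts randomized Runge--Kutta schemes \cite{kruse}, and we use it in the manner of Maurey's empirical method (see \cite{bft}).

\section{Fast spatio-temporal residual network}

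\subsection{Network structure}

A clip is indexed by a box $\Lambda\subset\mathbb Z^3$ with $V$ voxels. A feature map $x$ assigns a vector $x_v$ of channels to each voxel. We write $|x_v|$, $\|x\|$ and $\|x\|_S$ for the Euclidean norms of one voxel, of the whole map and of its restriction to $S\subset\Lambda$. FSTRN computes
\begin{equation}
x_0=A_1X,\qquad x_d=x_{d-1}+f_d(x_{d-1}),\qquad F(X)=A_3A_2\sigma_1(x_D+x_0)+A_{HR}X,
\end{equation}
where $f_d(x)=A_2^dA_1^d\sigma^d(x)$ for $d=1,\dots,D$. Here $A_1^d$ is a spatial convolution and $A_2^d$ is a temporal one. The maps $\sigma^d$ and $\sigma_1$ are fixed PReLUs with Lipschitz constants $\rho^d$ and $\rho_1$. As in the analysis of \cite{li}, biases and dropout are left out.

We store the high-resolution pixels above a voxel as channels. All linear maps, including the up-scaling, are then stride-one convolutions on $\Lambda$. They are zero padded, and their kernels lie in a centered cube of side $k\ge3$. Every feature map has at most $W$ channels. The input and the output have at most $W_0$ channels, a number fixed by the task. We put $p=2k^3W^2$.

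The hypothesis space $\cH$ is defined by the constraints of \cite[Theorem 1]{li}:
\begin{equation}
\|A_i^d\|_\sigma\le s_i^d,\quad \|A_i^d-M_i^d\|_\sigma\le b_i^d,\qquad \|A_j\|_\sigma\le s_j,\quad \|A_j-M_j\|_\sigma\le b_j,
\end{equation}
for $i\in\{1,2\}$ and $j\in\{1,2,3,HR\}$. We assume that $\cH$ is nonempty and that $0<b\le s$ for each matrix. If $b>s$, replacing $(M,b)$ by $(0,s)$ only enlarges the class. Define
\begin{gather}
t_d=\rho^ds_1^ds_2^d,\qquad \beta_d=\rho^d(b_1^ds_2^d+s_1^db_2^d),\qquad \Pi=\prod_d(1+t_d),\qquad \beta=\sum_d\frac{\beta_d}{1+t_d},\\
L_0=2\rho_1s_1s_2s_3\Pi,\qquad L=L_0+s_{HR},\qquad \Gamma=L_0\Big(\beta+\sum_{j=1}^3\frac{b_j}{s_j}\Big)+b_{HR},
\end{gather}
and the logarithmic factor $\kappa=\log(k\Pi(1+L/\Gamma))$. Note that $\kappa\ge1+\log\Pi$ and $\beta\le2\log\Pi$.

Every $F\in\cH$ is $L$-Lipschitz and vanishes at $0$. Changing one layer at a time shows that $\cH$ has diameter at most $2\Gamma$ in the norm $\|F\|_*=\sup_{X\ne0}\|F(X)\|/\|X\|$.

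\subsection{Network learning}

The training set consists of $N$ independent copies of a clip $Z=(X,Y)$, normalized so that $|X_v|,|Y_v|\le1$. The loss of a clip is $V^{-1}\sum_v\ell(F(X)_v,Y_v)$, where $\ell$ averages the Charbonnier penalty $\chi(t)=\sqrt{t^2+10^{-6}}$ of the errors over the output channels. Our upper bounds use only that $\ell$ is $1$-Lipschitz in each argument. We write $\gap(F)=\mathcal R(F)-\hat{\mathcal R}(F)$ for the expected risk minus the empirical risk.

We measure dependence inside a clip by its Gaussian concentration constant. Let $\tau\ge1$ be the least number such that
\begin{equation}\label{eq:tau}
\E e^{\mu(g(Z)-\E g(Z))}\le e^{\mu^2\tau V/8}\qquad(\mu\in\mathbb R)
\end{equation}
for every $g$ that changes by at most $1$ when one voxel $(X_v,Y_v)$ is changed. This imposes no assumption, because Hoeffding's lemma gives $\tau\le V$ for every distribution. If the clip splits into independent regions of at most $m$ voxels, McDiarmid's argument gives $\tau\le m$. Bounds independent of $V$ also hold for Gibbs fields under Dobrushin-type conditions \cite{kulske}. The effective sample size is
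\begin{equation}
N_*=N\max\Big\{1,\ \frac{V}{\tau(k\kappa)^6}\Big\}\ge N .
\end{equation}

\section{Theoretical analysis}

In this section, we first bound the covering number of $\cH$ and then its generalization error. We finish with lower bounds. All proofs are in the appendix.

The letters $c,C$ denote positive absolute constants. The letter $K$ denotes a constant that depends only on upper bounds for $W_0$, $k$, $\Pi$ and $L$. Their values may change from line to line. For clips $X^1,\dots,X^N$, let $\cN(\eps)$ be the $\eps$-covering number of $\cH$ in the distance $(\frac1{NV}\sum_i\|F(X^i)-F'(X^i)\|^2)^{1/2}$. With $\lambda=\log(1/\eps)$, set
\begin{equation}
\varphi_D(\eps)=\lambda\min\Big\{D,\frac{\lambda}{\log\lambda}\Big\}^3,\qquad
\psi_D(n)=\max\Big\{\frac{\log n}{D^3},\ (\log n)^{1/4}(\log\log n)^{3/4}\Big\}.
\end{equation}

\begin{theorem}[Covering bound]\label{thm:cover}
The following hold for every set of clips.
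\begin{enumerate}
\item[(i)] For $\eps\le e^{-3}$ and every width, $\log\cN(\eps)\le\exp(K\varphi_D(\eps))$.
\item[(ii)] For $\eps\le\Gamma$ and every depth,
\begin{equation}
\log\cN(\eps)\le C\kappa^2p\,(\Gamma/\eps)^{2/3}\log(2\Gamma/\eps).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}[Generalization bound]\label{thm:gen}
For every distribution and every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $N_*\ge16$, then
\begin{equation}
\sup_{F\in\cH}|\gap(F)|\le Ke^{-\psi_D(N_*)/K}+K\sqrt{\frac{\log(2/\delta)}{N_*}} .
\end{equation}
\item[(ii)] For every $N\ge1$,
\begin{equation}
\sup_{F\in\cH}|\gap(F)|\le C\,\frac{\Gamma\sqrt{\kappa p}+(1+L+\Gamma)\sqrt{\log(2/\delta)}}{\sqrt{N_*}} .
\end{equation}
\end{enumerate}
\end{theorem}

Since $\psi_D(n)\ge(\log n)^{1/4}(\log\log n)^{3/4}$, the bound in part (i) tends to zero uniformly in $W$, $D$ and $V$. Part (ii) gives the square-root rate at a cost comparable to the parameter count of a single block.

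For the lower bounds we use the \emph{unit class}. It has ReLU activations, $k=3$, zero references and $b=s$ for each matrix. We take $s_2^d=1/D$ and all other norm bounds equal to $1$. Then $\Pi$, $L$, $\Gamma$ and $\kappa$ lie between absolute constants.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider the unit class with $D\ge3$. Let $\eps\le c$ and $N\ge16$.
\begin{enumerate}
\item[(i)] Suppose the input and the output have one channel. For some width and some clips, $\log\cN(\eps)\ge\exp(c\varphi_D(\eps))$. For some width, box and distribution,
\begin{equation}
\sup_{F\in\cH}\gap(F)\ge e^{-C\psi_D(N)}\quad\text{with probability one.}
\end{equation}
For this width and box, every learning algorithm has expected excess risk at least $e^{-C\psi_D(N)}$ on some distribution labeled by a member of $\cH$.
\item[(ii)] If $W\ge C\lambda$ and $D\ge\eps^{-2/3}$, then $\log\cN(\eps)\ge cW^2\eps^{-2/3}/\lambda^2$ for some clips, with inputs and outputs of at most $W$ channels.
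\end{enumerate}
\end{theorem}

At the depth $D=5$ used in \cite{li}, the proof of (i) gives a gap of at least $cN^{-4/63}$ with $V=64$ and $\log W=O(\log N)$. Hence a rate $N^{-1/2}$ up to logarithms of $N$ and $W$ is impossible under spectral norms alone. The bounds of \cite{li} have to be read with mixed norms.

\section{Comparisons with state-of-the-art}

Table~\ref{tab} evaluates the bounds on the unit class, where $N_*$ has order $NV/\tau\ge N$. Each $(2,1)$ distance is replaced by the largest order that the spectral constraints allow. Theorem~\ref{thm:gen}(ii) improves the best earlier entry by the factor $\sqrt{DV/\tau}$. Part (i) is the only entry that stays finite as $W\to\infty$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Method & $\log\cN(\eps)$ & Generalization error\\
\hline\hline
Matrix $(2,1)$ norms \cite{bft,he,li} & $DV^2W^2\eps^{-2}$ & $VW\sqrt{D/N}$\\
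Kernel $(2,1)$ norms \cite{graf} & $DW^2\eps^{-2}$ & $W\sqrt{D/N}$\\
Parameter counting \cite{long,graf} & $DW^2$ & $W\sqrt{D/N}$\\
\hline
This paper, parts (ii) & $W^2\eps^{-2/3}$ & $W\sqrt{\tau/(NV)}$\\
This paper, parts (i) & $\exp(K\varphi_D(\eps))$ & $\exp(-\psi_D(N_*)/K)$\\
\hline
\end{tabular}
\caption{Bounds on the unit class, up to constant and logarithmic factors.}
\label{tab}
\end{table}

The comparison has limits. Parameter counting gives the smaller cover when $D<\eps^{-2/3}$, and mixed-norm bounds can be better on subclasses where those norms are small. We do not claim that the factor $W$ in Theorem~\ref{thm:gen}(ii) is optimal, and we have not optimized the constants.

\section{Conclusion}

In this paper, we showed that spectral norms alone control the generalization of FSTRN at every size, and we identified the optimal rate up to a constant in the exponent. For a given number of channels, the covering exponent is $2/3$ and the depth has no cost beyond the norms. The generalization error then decays as the inverse square root of the effective number of voxels.

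\appendix

\section{Proof}

\subsection{Preliminary}

We use four standard facts.
\begin{enumerate}
\item[(P1)] A subset of a ball of radius $R$ in a $p$-dimensional normed space contains an $\eta$-net of itself of size at most $(1+2R/\eta)^p$.
\item[(P2)] Fix a subset of $[-1,1]^m$ containing $0$. The $L$-Lipschitz maps from it to $\mathbb R^{W_0}$ that vanish at $0$ have a uniform $\eta$-cover of log-size at most $W_0(1+8L\sqrt m/\eta)^{m+1}$. To see this, record their values to precision $\eta/4$ on an $\eta/(4L)$-net and use (P1) twice \cite{kt}.
\item[(P3)] Any set of at least $2^{n/2}$ binary words of length $n$ contains $e^{n/8}$ words at pairwise Hamming distance more than $n/20$. This is the greedy Gilbert--Varshamov bound, since a ball of that radius has at most $2^{0.29n}$ words.
\item[(P4)] At least half of the $q\times q$ sign matrices have spectral norm at most $C\sqrt q$ \cite[Theorem 4.4.5]{ver}.
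\end{enumerate}

Let $\mathcal S$ be the space of maps $x\mapsto Bx_++B'x_-$ on the features of the residual blocks. Here $x_\pm$ are the positive and negative parts, and $B,B'$ are zero-padded $k\times k\times k$ convolutions. We norm $\mathcal S$ by the Lipschitz constant. Its dimension is at most $p$. On a box, a spatial convolution followed by a temporal one is a zero-padded 3D convolution, so $f_d\in\mathcal S$. The norm of $f_d$ is at most $t_d$, and two admissible choices of $f_d$ differ by at most $2\beta_d$.

For $S\subset\Lambda$, let $S^j$ be the set of voxels of $\Lambda$ within $\ell_\infty$ distance $jk$ of $S$. Put $B_j(v)=\{v\}^j$, so that $|B_j(v)|\le(3kj)^3$ for $j\ge1$. The restriction of $f_d(x)$ to $S$ depends only on the restriction of $x$ to $S^1$. Therefore
\begin{equation}\label{eq:local}
\|f_d(x)-f_d(y)\|_S\le t_d\|x-y\|_{S^1},
\end{equation}
and similarly for the four outer convolutions.

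\subsection{Covering bound of FSTRN}

We first show that the network is nearly local at every depth.

\begin{lemma}\label{lem:cone}
For $F\in\cH$ and an integer $J\ge0$, there is an $L$-Lipschitz map $F^J$ with $F^J(0)=0$ and the following properties. The value $F^J(X)_v$ depends only on the shape $B_{J+3}(v)-v$ and on the values $X_{v+u}$ for $u$ in that shape. If $J\ge D$, then $F^J=F$. For every $\mu\ge1$, every normalized clip $X$ and every $v$,
\begin{equation}\label{eq:cone}
|F(X)_v-F^J(X)_v|\le CLk^{3/2}\,\Pi^{2\mu}\mu^{-J}.
\end{equation}
\end{lemma}

\begin{proof}
Define the Picard iterates $x_d^{-1}=0$ and $x_d^J=x_0+\sum_{i\le d}f_i(x_{i-1}^{J-1})$. Let $F^J$ be obtained from $F$ by replacing $x_D$ with $x_D^J$. Every path through this computation meets at most $J+3$ convolutions, counting $A_2^iA_1^i$ as one. This gives the stated locality.

Let $e_j(d)$ be the elementary symmetric polynomial of degree $j$ in $t_1,\dots,t_d$, so that $e_{j+1}(d)=\sum_{i\le d}t_ie_j(i-1)$. We claim that for all $S$,
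\begin{equation}\label{eq:picard}
\|x_d-x_d^J\|_S\le\sum_{j>J}e_j(d)\|x_0\|_{S^j}.
\end{equation}
For $J=-1$, this follows from \eqref{eq:local} by induction on $d$. The step from $J-1$ to $J$ follows from
\[
\|x_d-x_d^J\|_S\le\sum_{i\le d}t_i\|x_{i-1}-x_{i-1}^{J-1}\|_{S^1}.
\]
The same recursion shows that $x_0\mapsto x_d^J$ has Lipschitz constant at most $\sum_{j\le J}e_j(d)\le\Pi$. Hence $F^J$ is $L$-Lipschitz. The right side of \eqref{eq:picard} vanishes for $J\ge D$. Finally, taking $S=B_2(v)$ gives
\begin{align*}
|F(X)_v-F^J(X)_v|&\le\rho_1s_1s_2s_3\sum_{j>J}e_j(D)|B_{j+3}(v)|^{1/2}\\
&\le CLk^{3/2}\sum_{j>J}2^je_j(D)\le CLk^{3/2}\mu^{-J}\prod_d(1+2\mu t_d).
\end{align*}
By Bernoulli's inequality, the product is at most $\Pi^{2\mu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}(i)]
Let $J_0=\lceil K\lambda/\log\lambda\rceil$ with $K\ge\Pi^2$. Since $\lambda/\log\lambda\ge\sqrt\lambda$, we have $(\Pi^2/J_0)^{J_0}\le e^{-K\lambda/2}$. Put $J=\min\{D,J_0\}$. For large $K$, Lemma~\ref{lem:cone} with $\mu=J$ shows that $F^J$ is within $\eps/2$ of $F$ at every voxel of every clip.

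There are at most $(CkJ)^6$ window shapes. For each shape, $F^J$ is given by one $L$-Lipschitz function of $m\le CW_0(kJ)^3$ variables. By (P2) with $\eta=\eps/2$, we obtain a cover of log-size at most
\[
(CkJ)^6\,W_0\,(1+16L\sqrt m/\eps)^{m+1}\le\exp(KJ^3\lambda)\le\exp(K\varphi_D(\eps)).
\]
This is an $\eps$-cover even in the stronger distance $\sup_X\max_v|F(X)_v-F'(X)_v|$.
\end{proof}

The next lemma merges consecutive blocks.

\begin{lemma}\label{lem:merge}
For each integer $H\ge1$ there is a random family $\mathcal A$ of maps, with $\log|\mathcal A|\le C\kappa pH\log(2H)$ in every outcome, that has the following property. Every $F\in\cH$ has a random approximant $\tilde F\in\mathcal A$ such that, for all $X$,
\begin{equation}\label{eq:merge}
\|\tilde F(X)-F(X)\|\le \frac{C\Gamma}{H}\|X\|\ \text{ surely},\qquad
\E\|\tilde F(X)-F(X)\|^2\le \frac{C\kappa\Gamma^2}{H^{3}}\|X\|^2.
\end{equation}
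\end{lemma}

\begin{proof}
Put $h=1/H$. By (P1), we can round each outer matrix $A_j$ to an admissible matrix with error $b_jh^2$, at a total log-cost of $Cp\log(2H)$. This moves $F$ by at most $\Gamma h^2$ in $\|\cdot\|_*$. It therefore suffices to prove \eqref{eq:merge} for the map $x_0\mapsto x_D$, with $\Pi\beta$ in place of $\Gamma$. If $H<\beta$, the zero map is a valid approximant, because $\beta\le2\kappa$. So we assume $\beta h\le1$.

(1) \emph{Grouping the blocks.} Let $\alpha=\beta/\kappa\le2$ and
\[
w_d=\log(1+t_d)+\frac{\beta_d}{\alpha(1+t_d)},\qquad\text{so that}\qquad \sum_dw_d\le2\kappa.
\]
Split the blocks greedily into consecutive groups. Each group is either a maximal \emph{light} run of total weight at most $h$, or a single \emph{heavy} block of weight more than $h$. Two adjacent groups weigh more than $h$ together, so there are $G\le5\kappa H$ groups.

Fix one member of $\cH$, with branches $\bar f_d$, and write $\Delta_d=f_d-\bar f_d\in\mathcal S$. In a light group we have $t_d\le2w_d$ and $\|\Delta_d\|\le6\alpha w_d$. For a heavy block, we simply round $\Delta_d$ to precision $\beta_dh^2$.

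(2) \emph{Approximating a light group.} Number its blocks $1,\dots,m$ and let $w=\sum_iw_i\le h$. For an input $z$, let $z_i$ and $\bar z_i$ be the states produced by the branches $f_i$ and $\bar f_i$. In this step, $O(a)$ denotes a vector of norm at most $Ca\|z\|$. Put $U_i=\Delta_1+\dots+\Delta_i$, with $U_0=0$, and
\[
y_i=\bar z_{i-1}+U_{i-1}(z),\qquad R_i(y)=\bar f_i(y)-\bar f_i(\bar z_{i-1})+\Delta_i(y)-\Delta_i(z).
\]
Subtracting the two recursions gives the identity
\begin{equation}\label{eq:identity}
z_d=\bar z_d+U_d(z)+\sum_{i\le d}R_i(z_{i-1}).
\end{equation}
We have $\prod_i(1+t_i)\le e$, $\sum_it_i\le2h$ and $\sum_i\|\Delta_i\|\le6\alpha h$. Hence both $z_{i-1}$ and $y_i$ equal $z+O(h)$, and both equal $\bar z_{i-1}+O(\alpha h)$. It follows that $R_i(z_{i-1})$ and $R_i(y_i)$ are $O(\alpha hw_i)$. By \eqref{eq:identity}, $z_{i-1}=y_i+O(\alpha h^2)$. Since $R_i$ differs from $f_i$ by a constant, it is $t_i$-Lipschitz. So the map $\Psi(z)=z_m$ computed by the group satisfies
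\[
\Psi(z)=\bar z_m+U_m(z)+\sum_iR_i(y_i)+O(\alpha h^3).
\]

Draw an index $I$ with $\Pr(I=i)=w_i/w$, and replace the sum by its unbiased estimate $(w/w_I)R_I(y_I)=O(\alpha h^2)$. Given $I$, the resulting map depends on $F$ only through $U_m$, $U_{I-1}$ and $\Delta_I$. Round the first two to precision $\alpha h^3$ and the third to precision $\alpha hw_I$. By (P1), each takes at most $(1+12H^2)^p$ values. The rounding changes the output by $O(\alpha h^3)$. For $\Delta_I$, this holds because it enters only through $\Delta_I(y_I)-\Delta_I(z)$ and $y_I-z=O(h)$. The rounded map $\tilde\Psi$ thus satisfies
\begin{equation}\label{eq:group}
\tilde\Psi(z)-\Psi(z)=O(\alpha h^2),\qquad \E\tilde\Psi(z)-\Psi(z)=O(\alpha h^3).
\end{equation}

We draw the indices independently for different groups. Their law does not depend on $F$, so we use the same indices for all $F$. Let $\mathcal A$ consist of the maps obtained from all choices of the rounded values. It has the stated size.

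(3) \emph{Propagating the errors.} Let $\Psi_j$ be the map of group $j$, and let $\pi_j$ be the product of $1+t_d$ over that group. Put $\Pi_j=\pi_1\cdots\pi_j$. The map $\Psi_j-\mathrm{id}$ is $(\pi_j-1)$-Lipschitz. Let $u_j$ and $\tilde u_j$ be the true and approximate states after $j$ groups. All estimates scale with the common input, so we take it to have norm $1$.

The relative error of group $j$, divided by $\pi_j$, is at most $C\alpha h^2$ for a light group and $h^2\beta_d/(1+t_d)$ for a heavy block. These numbers sum to at most $C\beta h\le C$, so $\|\tilde u_j\|\le C\Pi_j$. Write
\[
\tilde u_j=\Psi_j(\tilde u_{j-1})+\xi_j+\zeta_j,
\]
where $\zeta_j$ is the conditional mean of the error given the earlier indices. The $\xi_j$ are martingale differences, and they vanish for heavy blocks. By \eqref{eq:group},
\[
\|\xi_j\|\le C\alpha h^2\Pi_j,\qquad \sum_j\|\zeta_j\|/\Pi_j\le C\beta h^2.
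\]
Hence $\|\tilde u_G-u_G\|\le\Pi\sum_j\|\xi_j+\zeta_j\|/\Pi_j\le C\Pi\beta h$, which is the first estimate.

For the second, let $\Xi_j=\xi_1+\dots+\xi_j$. Orthogonality gives $(\E\|\Xi_j\|^2)^{1/2}\le C\alpha h^2\sqrt G\,\Pi_j$. The remainder $r_j=\tilde u_j-u_j-\Xi_j$ satisfies
\[
\|r_j\|\le\pi_j\|r_{j-1}\|+(\pi_j-1)\|\Xi_{j-1}\|+\|\zeta_j\|.
\]
Divide by $\Pi_j$, sum over $j$, and use $\sum_j(1-1/\pi_j)\le\log\Pi\le\kappa$. We obtain
\[
(\E\|\tilde u_G-u_G\|^2)^{1/2}\le C\Pi\big(\kappa\alpha h^2\sqrt G+\beta h^2\big)\le C\Pi\beta\sqrt\kappa\,h^{3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}(ii)]
Take $H=\lceil C\kappa^{1/3}(\Gamma/\eps)^{2/3}\rceil$. By \eqref{eq:merge} and Markov's inequality, each $F$ is within $\eps/2$ of $\tilde F$ on the given clips with probability at least $1/2$. Let $\mathcal P\subset\cH$ be a finite set with pairwise distances more than $\eps$. In some outcome, at least half of the members of $\mathcal P$ are within $\eps/2$ of their approximants. These approximants are distinct, so $|\mathcal P|\le2|\mathcal A|$. A maximal $\mathcal P$ is an $\eps$-cover. Thus $\log\cN(\eps)\le C\kappa pH\log(2H)$, which implies the claim.
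\end{proof}

\subsection{Generalization bound for FSTRN}

Let $g_F(Z)=\sum_v\ell(F(X)_v,Y_v)$. To chain over voxels, we need one voxel to have little influence on the difference between two nearby networks.

\begin{lemma}\label{lem:influence}
Let $F,F'\in\cH\cup\{0\}$ satisfy $\|F-F'\|_*\le\eta$. Changing one voxel of $Z$ changes $g_F-g_{F'}$ by at most $C\eta k^3\log^3(k\Pi(1+L/\eta))$.
\end{lemma}

\begin{proof}
Let $\theta_j=CLk^{3/2}\Pi^42^{-j}$ be the bound \eqref{eq:cone} with $\mu=2$. Let $J\ge1$ be the least integer with $\theta_J\le\eta$, so that $J\le C\log(k\Pi(1+L/\eta))$. Write $B_j$ for the windows centered at the changed voxel.

If $v\in B_{j+4}\setminus B_{j+3}$, then $F^j(X)_v$ and $Y_v$ do not change. So $F(X)_v$ changes by at most $2\theta_j$, and the same holds for $F'$. The voxels outside $B_{J+3}$ therefore contribute at most $\sum_{j\ge J}4\theta_j|B_{j+4}|\le C\eta(kJ)^3$.

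For the other voxels, let $X^\circ$ equal $X$ on $B_{2J+6}$ and vanish elsewhere. For $v\in B_{J+3}$, we have $|F(X)_v-F(X^\circ)_v|\le2\theta_J$, and likewise for $F'$. By the Cauchy--Schwarz inequality,
\[
\sum_{v\in B_{J+3}}|F(X)_v-F'(X)_v|\le4\theta_J|B_{J+3}|+|B_{J+3}|^{1/2}\,\eta\|X^\circ\|\le C\eta(kJ)^3.
\]
This bounds their contribution to $g_F-g_{F'}$ both before and after the change.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
(1) \emph{Increments.} Suppose that $\|F-F'\|_*\le\eta$ with $\eta\ge\Gamma2^{-j}$ and $j\ge0$. The losses of $F$ and $F'$ on a clip differ by at most $\eta$. So $\gap(F)-\gap(F')$ is sub-Gaussian with parameter $C\eta/\sqrt N$. By Lemma~\ref{lem:influence}, \eqref{eq:tau} and the independence of the clips, it is also sub-Gaussian with parameter $C\eta((j+1)k\kappa)^3\sqrt{\tau/(NV)}$. The smaller parameter is at most
\begin{equation}\label{eq:incr}
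C\eta(j+1)^3/\sqrt{N_*}.
\end{equation}
The same argument applies with $F'=0$ and $\eta=L$, where the logarithm in Lemma~\ref{lem:influence} is at most $2\kappa$. Also, one voxel changes $g_0$ by at most $2$. Hence each $\gap(F)$ is sub-Gaussian with parameter $C(1+L)/\sqrt{N_*}$.

(2) \emph{Part (ii).} Fix any outcome in Lemma~\ref{lem:merge} with $H=2^j$. Moving the centers into $\cH$ gives a net $\cH_j\subset\cH$ of radius $C\Gamma2^{-j}$ in $\|\cdot\|_*$, with $\log|\cH_j|\le C\kappa p2^j(j+1)$. We may take $\cH_0$ to be a single point. Let $F_j\in\cH_j$ be nearest to $F$. Since $\gap$ is continuous in $\|\cdot\|_*$,
\[
\gap(F)=\gap(F_0)+\sum_{j\ge1}\big(\gap(F_j)-\gap(F_{j-1})\big).
\]
At level $j$, take a union bound over the possible pairs with failure probability $\delta2^{-j-1}$, and use \eqref{eq:incr}. With probability at least $1-\delta$, for all $F$,
\[
\sqrt{N_*}\,|\gap(F)|\le C(1+L)\sqrt{\log(2/\delta)}+C\Gamma\sum_{j\ge1}2^{-j}(j+1)^3\sqrt{\kappa p2^j(j+1)+\log(2/\delta)}.
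\]
Summing the series proves (ii).

(3) \emph{Part (i).} Write $n=N_*$ and take $\lambda=\log(1/\eps)=a\psi_D(n)$ for a small $a>0$. If $n$ is large in terms of $a$, then $\lambda\ge(\log n)^{1/4}\ge3$. If the first term defining $\psi_D(n)$ is the larger one, then $\varphi_D(\eps)\le\lambda D^3=a\log n$. Otherwise $\varphi_D(\eps)\le\lambda^4/\log^3\lambda\le64a^4\log n$.

Choose $a$, in terms of the constant in Theorem~\ref{thm:cover}(i), so that the uniform cover in its proof has log-size at most $\sqrt n$. Move the centers into $\cH$, which doubles the radius. A union bound gives
\[
\sup_F|\gap(F)|\le4e^{-\lambda}+K\sqrt{\big(\sqrt n+\log(2/\delta)\big)/n}.
\]
Since $\psi_D(n)\le\log n$, this proves (i) for large $n$. For the remaining $n$, use $|\gap(F)|\le2+2L$ and enlarge $K$.
\end{proof}

\subsection{Lower bounds for FSTRN}

We divide the channels into \emph{registers}. The map $A_1$ copies the input into the first register, and the other registers start at zero. The map $A_3A_2\sigma_1$ reads only the last register, and $A_{HR}=0$.

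A \emph{stage} applies ReLU and then $aT_2T_1$ to one register, and adds the result to a different register. Here $T_1$ is a spatial convolution and $T_2$ is a temporal one, both of norm at most $1$. A stage does not change the register it reads, so it can be split evenly among several blocks. The unit class can therefore run any $n\le D$ stages with $a=1/(2n)$. We give $\lfloor D/n\rfloor$ blocks to each stage and set the unused blocks to zero.

\begin{lemma}\label{lem:lookup}
Let $1\le r\le D-2$ and let $Q\ge2$ be a power of two. Put $\Lambda=\{0,\dots,r\}^3$, $m=V-1$, $\Omega=\{0,\dots,Q-1\}^m$ and $M=Q^m$. For $x\in\Omega$, let $X^x$ be the one-channel clip with value $1$ at $(r,r,r)$ and values $x/Q$ at the other voxels. There is $\gamma\in(0,1/2]$ with
\[
\log(1/\gamma)\le Cr\log(2r)+4\log Q
\]
and the following property. For every $\xi\in\{0,1\}^\Omega$, the unit class of width $C(8^r+mQ^2M)$ contains a network $F_\xi$ such that $F_\xi(X^x)$ equals $\gamma\xi_x$ at the origin and $0$ at every other voxel.
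\end{lemma}

\begin{proof}
We use $r+2$ stages, so $a=1/(2r+4)$. Each of the first $r$ stages writes into a new register the eight shifts of the previous register by $\{0,1\}^3$. This is a spatial convolution of norm at most $2$ followed by a temporal one of norm at most $\sqrt2$. All values are nonnegative, so ReLU has no effect. After normalization, the last of these registers contains $(a/\sqrt8)^rX_{v+u}$ at voxel $v$ for every $u\in\{0,\dots,r\}^3$, where $X=0$ outside $\Lambda$.

The remaining maps act on each voxel separately. By homogeneity, we can collect all scale factors at the end. Let $z=X_{v+(r,r,r)}$, and let $x'$ be $Q$ times the vector of the other $m$ values. At the origin $(x',z)=(x,1)$, and at every other voxel $z=0$.

Put $P=mQ^2$. Stage $r+1$ writes the numbers $\langle\omega,x'\rangle-jz$ for $\omega\in\Omega$ and $-1\le j\le P$. Its matrix has at most $2MP$ rows, each of norm at most $\sqrt2P$. So its norm is at most $2P^{3/2}\sqrt M$.

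Stage $r+2$ receives the positive parts $h_{\omega,j}$ of these numbers. It first forms
\[
h'_{\omega,j}=h_{\omega,j-1}-2h_{\omega,j}+h_{\omega,j+1}\qquad(0\le j<P),
\]
which is a map of norm at most $4$. If $z=0$, then $h'=0$. At the origin, $h'_{\omega,j}=\mathbf 1\{\langle\omega,x\rangle=j\}$. The stage then forms
\[
h''_y=\frac1M\,\mathrm{Re}\sum_{\omega\in\Omega}e^{-2\pi i\langle\omega,y\rangle/Q}\sum_{0\le j<P}e^{2\pi ij/Q}h'_{\omega,j}\qquad(y\in\Omega).
\]
The inner sums define a map of norm $\sqrt P$, and the Fourier matrix has norm $\sqrt M$. So $h'\mapsto h''$ has norm at most $\sqrt{P/M}$. At the origin, orthogonality of characters gives $h''_y=\mathbf 1\{y=x\}$.

The stage finally multiplies $h''_y$ by $\xi_y$ and applies the isometry $u\mapsto(\mathsf Hu,-\mathsf Hu)/\sqrt{2M}$, where $\mathsf H$ is an $M\times M$ Hadamard matrix. The output layer applies ReLU and the unit vector $\mathbf 1/\sqrt{2M}$. The result is $\xi_x/2$ at the origin and $0$ elsewhere. Restoring the scale factors gives $\gamma=(a/\sqrt8)^ra^2/(16P^2)$.
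\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
(1) \emph{Covering number.} Take all $M$ clips of Lemma~\ref{lem:lookup}. By (P3), there are $e^{M/8}$ networks $F_\xi$ at pairwise distance more than $\gamma/\sqrt{20V}$. Hence $\log\cN(\gamma/(9\sqrt V))\ge M/8$. Choose $r=\min\{D-2,\lfloor c\lambda/\log\lambda\rfloor\}$, and choose $Q$ with $\lambda/16\le\log Q\le\lambda/8$. For small $c$ and large $\lambda$, we have $\gamma/(9\sqrt V)\ge\eps$. Since $m\ge r^3$ and $D-2\ge D/3$, we also have $\log(M/8)\ge c\varphi_D(\eps)$.

(2) \emph{Generalization error.} Choose $r=\min\{D-2,\lceil(\log N/\log\log N)^{1/4}\rceil\}$, and let $Q$ be the least power of two with $M\ge2N$. Then $\log Q\le\log2+r^{-3}\log(2N)$, so $\log(V/\gamma)\le C\psi_D(N)$.

Let $X$ be uniform on the $M$ clips and let $Y\equiv1$. Take $\xi$ to be the indicator of the training inputs. These have total probability at most $1/2$, and $\chi'\ge1/4$ on $[1/2,1]$. Therefore
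\[
\gap(F_\xi)\ge\frac{\chi(1)-\chi(1-\gamma)}{2V}\ge\frac{\gamma}{8V}\ge e^{-C\psi_D(N)}.
\]
For $D=5$ and $r=3$ we have $m=63$, which gives the bound $cN^{-4/63}$ quoted after the theorem.

(3) \emph{Arbitrary algorithms.} Keep the same inputs, draw $\xi$ uniformly, and let $Y=F_\xi(X)$. A test clip is unseen with probability at least $1/2$. Its label at the origin is then $0$ or $\gamma$ with equal conditional probability. By convexity of $\chi$, the expected excess risk of any algorithm is at least
\[
\frac{\chi(\gamma/2)-\chi(0)}{2V}\ge\frac{\gamma^2}{20V}\ge e^{-C\psi_D(N)}.
\]
Some fixed $\xi$ attains at least this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Take $V=1$. Put $q=\lfloor(W-1)/5\rfloor$, $m=\lceil\log_2(1/\eps)\rceil<q$ and $H=\lfloor c_0\eps^{-2/3}/m^2\rfloor$, where $c_0$ is a small absolute constant. For small $\eps$ we have $1\le H\le2^m$ and $15mH\le D$. Since $\binom{q+m-1}{m}\ge2^m$, we can choose $H$ distinct vectors $\omega\in\mathbb Z_{\ge0}^q$ with coordinate sum $m$. Let $T_\omega$ be the circulant matrix with first row $\omega$. Its norm is at most $m$.

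The input is $X=(u,u',\sqrt q)/\sqrt{3q}$, where $u,u'$ are independent and uniform on $[0,1]^q$. Put $z_\omega=T_\omega u+u'\in[0,m+1]^q$ and $\tri(t)=\mathrm{dist}(t,\mathbb Z)-1/4$. The $qH$ coordinates $z_{\omega,i}$ are linear forms in $(u,u')$. Their integer coefficient vectors are distinct and all have sum $m+1$, so no two are proportional. Modulo $1$, these coordinates are therefore uniform and pairwise independent. Hence the variables $\tri(z_{\omega,i})$ are orthogonal, with second moment $1/48$.

On $[0,m+1]$ we have $\tri(t)=\sum_{j=-1}^{2m+1}\nu_j(t-j/2)_+$, where $\nu_{-1}=-1/2$, $\nu_0=3/2$ and $\nu_j=2(-1)^j$ for $j\ge1$. The linear map $X\mapsto(z_\omega-\frac j2\mathbf 1)/\sqrt{3q}$ has norm at most $4m$.

Let $O_\omega$ be any $q\times q$ matrices of norm at most $1$. We use the input register, a scratch register with $q$ channels, and an output register with $2q$ channels. For each pair $(\omega,j)$ we run three stages, with $a=1/(30mH)$. The first writes $a(z_\omega-\frac j2\mathbf 1)/(4m\sqrt{3q})$ into the scratch register. The second maps its positive part $s$ to $\frac{a\nu_j}{2\sqrt2}(O_\omega s,-O_\omega s)$ and adds this to the output register. The third undoes the first. There are $3(2m+3)H\le15mH$ stages in total. Reading the output register through ReLU and $(I,-I)/\sqrt2$ gives
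\[
F_O(X)=\frac{a^2}{16m\sqrt{3q}}\sum_\omega O_\omega\tri(z_\omega).
\]
By orthogonality,
\[
\E|F_O(X)-F_{O'}(X)|^2=\frac{c\,a^4}{m^2q}\sum_\omega\|O_\omega-O'_\omega\|_F^2 .
\]

Let each $O_\omega$ be a sign matrix divided by $C\sqrt q$. By (P4), at least $2^{(q^2-1)H}\ge2^{q^2H/2}$ tuples are admissible. By (P3), there are $e^{q^2H/8}$ of them with $\sum_\omega\|O_\omega-O'_\omega\|_F^2\ge cqH$ for every pair. The corresponding networks are at root mean square distance at least $cm^{-3}H^{-3/2}$, which exceeds $3\eps$ when $c_0$ is small. By the law of large numbers, some finite set of clips keeps all these distances above $2\eps$. Therefore $\log\cN(\eps)\ge q^2H/8\ge cW^2\eps^{-2/3}/\lambda^2$.
\end{proof}

\end{document}
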